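# Hyperplanes, Pencils and L-Well-Posedness of Finite-Dimensional Mixed Quasivariational-Like Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Ceng, Hadjisavvas, Schaible and Yao proved that, under standard convexity and continuity assumptions, a uniquely solvable mixed quasivariational-like inequality with an upper hemicontinuous map on a compact convex subset of $\mathbb R^k$ is L-well-posed, provided that the constraint sets have dimension at least $k-1$. We show that, for $k\ge3$, this bound cannot be lowered, and we determine what can replace it. If the affine hulls of the constraint sets range over a locally path-connected family of $d$-dimensional flats, $1\le d\le k-1$, the theorem remains true exactly when that family is locally covered by finitely many families of two kinds: the hyperplanes of a $(d+1)$-dimensional flat, and pencils, which generalize the rulings of a quadric. For a given constraint map whose values have locally constant dimension or belong to a semialgebraic family, we also characterize when every solvable problem is L-well-posed in the generalized sense.

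**Keywords** Mixed quasivariational-like inequalities · L-well-posedness · Hemicontinuous maps · Line transversals · Semialgebraic sets

## 1 Introduction

Let $K\subseteq\mathbb R^k$ be nonempty, compact and convex. Let $S:K\to2^K$ be a *constraint map*, by which we mean a map with nonempty compact convex values that is continuous for the Hausdorff distance. Given $F:K\to2^{\mathbb R^k}$, $\eta:K\times K\to\mathbb R^k$ and $f:K\to\mathbb R$, a point $x_o$ solves the mixed quasivariational-like inequality if some $u_o\in F(x_o)$ satisfies

$$\text{(MQVLI)}\quad x_o\in S(x_o),\qquad \langle u_o,\eta(x_o,y)\rangle+f(x_o)-f(y)\le0,\quad\forall y\in S(x_o).$$

We call the data $(F,\eta,f)$ *admissible* if:

- $F$ has nonempty compact convex values and is upper hemicontinuous, i.e., upper semicontinuous on every segment;
- $\eta$ is continuous, $\eta(x,x)=0$, and $\langle v,\eta(x,\cdot)\rangle$ is concave, for all $x\in K$ and $v\in F(K)$;
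- $f$ is convex and lower semicontinuous.

The choice $\eta(x,y)=x-y$, $f=0$ gives the quasivariational inequality

$$\text{(QVI)}\quad x_o\in S(x_o),\qquad\langle u_o,x_o-y\rangle\le0,\quad\forall y\in S(x_o).$$

L-well-posedness, which requires approximate solutions of the associated Minty inequality to converge to the solution, is due to Lignola (Ref. [8]). Ceng, Hadjisavvas, Schaible and Yao extended it to (MQVLI) and obtained the following result (Ref. [3, Theorem 3.5]).

**Theorem A** *If the data are admissible and $\dim S(x)\ge k-1$ for all $x\in K$, then* (MQVLI) *is L-well-posed exactly when it has a unique solution.*

The dimension enters through Proposition 2.1 of Ref. [3]: if convex sets converge to a set of dimension $k-1$, they approach each of its relative interior points along a straight line. Later papers treat extended well-posedness (Ref. [14]), $\alpha$-well-posedness (Ref. [12]), systems (Ref. [4]) and hemivariational terms (Ref. [9]). To our knowledge, the dimension bound for merely hemicontinuous maps has been neither weakened nor shown to be necessary.

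We show that the bound is sharp as a condition on dimension alone, and that Theorem A nevertheless extends to certain constraints of arbitrarily large codimension. In $\mathbb R^3$, for instance, it holds for segments moving in one ruling of a hyperbolic paraboloid, and it fails for segments moving in the ruling of a helicoid. Theorem 3.1 identifies all locally path-connected families of $d$-flats, $1\le d\le k-1$, for which Theorem A holds. For every other such family, there is a counterexample of the form (QVI) in which $F$ is single-valued, bounded, pseudomonotone and $C^\infty$ on every segment.

Theorem 4.1 is the corresponding result for one given constraint map and L-well-posedness in the generalized sense. It assumes that, near each fixed point, the values have constant dimension or belong to a semialgebraic family. For generic linear equality constraints that depend affinely on one scalar function of $x$, the local threshold turns out to be $(k-1)/2$ instead of $k-1$.

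The geometric part of the argument is related to the classical description of doubly ruled surfaces (Ref. [7]) and to the study of varieties covered by lines (see, e.g., Ref. [11]). Here only a convergent sequence of flats is given, and the transversals may meet different subsequences. The counterexamples use discontinuous functions that are continuous on lines. Such functions go back to Genocchi and Peano (Ref. [6]), and it is a known technique to build them from functions whose supports are locally avoided by each line (see Refs. [1, 5]).

Section 2 contains a Minty-type lemma and the geometric results. Section 3 deals with uniquely solvable problems, and Sect. 4 with L-well-posedness in the generalized sense.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball, and $\operatorname{aff}$ and $\operatorname{ri}$ for the affine hull and the relative interior. Compact sets converge in the Hausdorff distance. A *$d$-flat* is an affine subspace of dimension $d$. A subset of a flat $X$ is *thin* if some nonzero polynomial on $X$ vanishes on it. The *fibres* of $\Sigma\subseteq\mathbb R^N\times\mathbb R^k$ are the sets $\Sigma_a=\{y:(a,y)\in\Sigma\}$.

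We use two facts from Ref. [2]. First, sets defined from semialgebraic sets by first-order formulas are semialgebraic (the Tarski–Seidenberg theorem). Second, a semialgebraic subset of $X$ with empty interior in $X$ is thin.

A map $F$ is *pseudomonotone* if $\langle u,x-y\rangle\le0$ implies $\langle v,x-y\rangle\le0$ whenever $u\in F(x)$ and $v\in F(y)$.

**Definition 2.1** (Refs. [3, 8]) A sequence $\{x_n\}_n\subseteq K$ is *L-approximating* if, for some $\varepsilon_n\downarrow0$,

$$\operatorname{dist}(x_n,S(x_n))\le\varepsilon_n,\qquad\langle v,\eta(x_n,y)\rangle+f(x_n)-f(y)\le\varepsilon_n,\quad\forall y\in S(x_n),\ v\in F(y).$$

The problem is *L-well-posed* if it has exactly one solution and all L-approximating sequences converge to it. It is *L-well-posed in the generalized sense* if it is solvable and every L-approximating sequence has a solution among its cluster points.

**Definition 2.2** For sets $H_n\subseteq\mathbb R^k$, let $\Lambda(H_n)$ be the set of points $y$ for which there are a line $\ell\ni y$, indices $n_j\uparrow\infty$ and points $y_j\in\ell\cap H_{n_j}$ with $y_j\to y$.

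The map $S$ has the *line property* at a fixed point $x_o\in S(x_o)$ if either $S(x_o)=\{x_o\}$ or, for every sequence $x_n\to x_o$ in $K$, the set

$$D=\{y\in S(x_o):x_o+\tau(y-x_o)\in\Lambda(S(x_n))\text{ for arbitrarily small }\tau>0\}\tag{1}$$

is dense in $S(x_o)$.

Passing to a subsequence or to subsets can only decrease $\Lambda(H_n)$. The next lemma adapts the proofs of Lemma 2.2 and Theorem 3.5 in Ref. [3].

**Lemma 2.1** *Let $S$ have the line property at every fixed point, and let the data be admissible. Then every cluster point of an L-approximating sequence solves* (MQVLI). *Consequently, the problem is L-well-posed if it has a unique solution, and L-well-posed in the generalized sense if it has a solution.*

*Proof* Let $x_n\to x_o$ be L-approximating. By continuity of $S$, $x_o\in S(x_o)$, and we may assume that $S(x_o)\neq\{x_o\}$. Put
$$\phi(v,y)=\langle v,\eta(x_o,y)\rangle+f(x_o)-f(y).$$
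On every closed segment in $K$, the function $f$ is continuous, and $F$ is bounded with closed graph.

Let $y\in\Lambda(S(x_n))$, take $y_j$ as in Definition 2.2, and pick $v_j\in F(y_j)$. A subsequence of $\{v_j\}_j$ converges to some $v\in F(y)$. Definition 2.1 and the lower semicontinuity of $f$ give $\phi(v,y)\le0$.

For $y\in D$, we therefore have $\tau_j\downarrow0$ and $v_j\in F(x_o+\tau_j(y-x_o))$ such that, by concavity,
$$0\ge\phi(v_j,x_o+\tau_j(y-x_o))\ge\tau_j\phi(v_j,y).$$
Taking a cluster point of $\{v_j\}_j$ shows that $\phi_*(y):=\min_{v\in F(x_o)}\phi(v,y)\le0$.

The finite concave function $\phi_*$ is continuous on $\operatorname{ri}S(x_o)$, so it is nonpositive there by density of $D$. By concavity, it is nonpositive on all of $S(x_o)$. Now $F(x_o)$ is compact and convex, and $\phi$ is affine in $v$ and concave and upper semicontinuous in $y$. Sion's theorem (Ref. [13]) gives
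$$\min_{v\in F(x_o)}\sup_{y\in S(x_o)}\phi(v,y)=\sup_{y\in S(x_o)}\phi_*(y)\le0.$$
Thus $x_o$ is a solution. The last assertion follows from the compactness of $K$. □

Let $X$ be a $d$-flat, $1\le d\le k-1$, and put $m=k-d$. Choose affine coordinates $(y,z)\in\mathbb R^d\times\mathbb R^m$ in which $X=\{z=0\}$, and write $\hat y=(1,y)\in\mathbb R^{d+1}$. The $d$-flats near $X$ are the graphs
$$X_A=\{(y,A\hat y):y\in\mathbb R^d\},$$
where $A$ is a small $m\times(d+1)$ matrix. These charts define the usual topology on the set of $d$-flats.

**Definition 2.3** An *elementary family at $X$* is a family of one of the following kinds:

(a) a *hyperplane family* $\{X_A:\operatorname{range}A\subseteq\mathbb R\nu\}$, where $\nu\in\mathbb R^m\setminus\{0\}$;

(b) a *pencil* $\{X_A:A\text{ and }B-AC\text{ are linearly dependent}\}$, where $B\ne0$ is an $m\times(d+1)$ matrix and $C$ is a square matrix of order $d+1$.

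Each elementary family is defined by polynomial equations of degree at most 2 in $A$. Only its members near $X$ will matter. In case (a), these are the hyperplanes near $X$ of a fixed $(d+1)$-flat. In case (b), they are given by

$$A(I+tC)=tB,\tag{2}$$

where $|t|=\|A\|/\|B-AC\|$ tends to 0 with $A$. In both cases, all small nonzero matrices of the family have the same range.

If $C\hat y=(\alpha,w)$, the flat given by (2) contains the point

$$(y,0)+\frac{t}{1+\alpha t}\,(w-\alpha y,\,B\hat y).\tag{3}$$

Thus, near $X$, a pencil consists of the flats $\operatorname{aff}\{p_i+tq_i/(1+\alpha_it):0\le i\le d\}$ with $|t|$ small. Here $p_0,\dots,p_d$ is an affine basis of $X$, the numbers $\alpha_i$ are arbitrary, and the $q_i$ are arbitrary vectors not all parallel to $X$. This description does not depend on the coordinates.

**Lemma 2.2** *Let $H_n\to H$ be nonempty compact convex sets with $\dim H_n\le\dim H=d$. Then $\dim H_n=d$ for large $n$, $\operatorname{aff}H_n\to\operatorname{aff}H$, and*
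$$\Lambda(\operatorname{aff}H_n)\cap\operatorname{ri}H=\Lambda(H_n)\cap\operatorname{ri}H.$$

*Proof* Given $y\in\operatorname{ri}H$, take a $d$-simplex in $H$ with $y$ in its relative interior, and approximate its vertices by points of $H_n$. For large $n$, these points form an affine basis of $\operatorname{aff}H_n$, which proves the first two claims. If $y_j\in\operatorname{aff}H_{n_j}$ and $y_j\to y$, the barycentric coordinates of $y_j$ converge to those of $y$. They are therefore eventually positive, and then $y_j\in H_{n_j}$. □

**Lemma 2.3** *Let $x\mapsto A(x)$ map a metric space into the $m\times(d+1)$ matrices. Assume that there is no neighborhood of $x_o$ on which the flats $X_{A(x)}$ lie in finitely many elementary families at $X$. Then there is a sequence $x_n\to x_o$ such that each elementary family at $X$ contains $X_{A(x_n)}$ for only finitely many $n$.*

*Proof* We choose the points inductively and write $A_n=A(x_n)$. Whenever the flats $X_{A_i}$, $i\in J$, of a finite set $J$ of indices already treated lie in an elementary family, fix one such family $\mathcal E_J$. Take $x_n$ within distance $1/n$ of $x_o$ so that $X_{A_n}$ belongs to none of the families $\mathcal E_J$ with $J\subseteq\{1,\dots,n-1\}$.

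Suppose that one elementary family contains $X_{A_n}$ for all $n$ in an infinite set $J'$. The polynomials of degree at most 2 form a finite-dimensional space. Hence there is a finite $J\subseteq J'$ such that any of them vanishing at $A_i$ for all $i\in J$ vanishes at $A_n$ for all $n\in J'$. Then $X_{A_n}\in\mathcal E_J$ for all $n\in J'$, contrary to the construction. □

The next two lemmas are elementary instances of the definability of types over the reals (cf. Ref. [10]).

**Lemma 2.4** *Let $\mathcal V$ be a finite-dimensional space of polynomials on $\mathbb R^N$, and let $a_n\in\mathbb R^N$. After passing to a subsequence, there are linear forms $\mu_1,\dots,\mu_r$ on $\mathcal V$ and numbers $c_{i,n}>0$ such that, for each $P\in\mathcal V$:*

(i) *if all $\mu_i(P)$ vanish, then $P(a_n)=0$ for all $n$;*

(ii) *otherwise $P(a_n)/c_{i,n}\to\mu_i(P)$, where $i$ is the first index with $\mu_i(P)\neq0$.*

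*Proof* Start with $\mathcal V_1=\mathcal V$. Given $\mathcal V_i$, consider the functionals $P\mapsto P(a_n)$ on $\mathcal V_i$. If infinitely many are zero, keep only those indices and stop. Otherwise discard the zero functionals and let $c_{i,n}$ be the norms of the others. Along a subsequence, the normalized functionals converge to some $\mu_i\ne0$. Put $\mathcal V_{i+1}=\ker\mu_i$ and extend $\mu_i$ to $\mathcal V$. The dimension decreases at each step, so the process stops. □

**Lemma 2.5** *Let $H_n=\Sigma_{a_n}$ be closed fibres of a semialgebraic set $\Sigma$. After passing to a subsequence, there are $\delta_n>0$ such that $\Lambda(H_n+\delta_n\mathbb B)=\Lambda(H_n)$, and this set is semialgebraic.*

*Proof* Whether a segment $[p,q]$ meets $\Sigma_a+\delta\mathbb B$ is determined by the signs of finitely many polynomials
$$R_l(a,\delta,p,q)=\sum_jP_{lj}(a,p,q)\,\delta^j.$$
Apply Lemma 2.4 to the polynomials in $a$ of degree at most $\max_l\deg R_l$, and put $\delta_n=n^{-1}\min_{i,i'}c_{i,n}/c_{i',n}$. Then $\delta_n\le1/n$. Moreover, $\delta_nP'(a_n)/P(a_n)\to0$ whenever $P,P'\in\mathcal V$ and some $\mu_i(P)$ is nonzero.

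Fix $(p,q)$. It follows that, for all large $n$ and all $\delta\in(0,\delta_n]$, the sign of $R_l(a_n,\delta,p,q)$ is that of the first nonzero number among
$$\mu_i(P_{lj}(\cdot,p,q)),$$
ordered lexicographically by $(j,i)$. The sign is zero if all these numbers vanish.

These numbers are polynomials in $(p,q)$. Hence there is a semialgebraic set $T$ of pairs $(p,q)$ with the following properties. If $(p,q)\notin T$, then $[p,q]$ misses $H_n+\delta_n\mathbb B$ for all large $n$. If $(p,q)\in T$, then, for all large $n$, the segment meets $H_n+\delta\mathbb B$ for every $\delta\in(0,\delta_n]$, and so meets the closed set $H_n$. Both sets in the statement are therefore equal to
$$\{y:\exists e\ne0\ \ \forall\rho>0,\ (y-\rho e,y+\rho e)\in T\},$$
which is semialgebraic. □

We can now determine how far Proposition 2.1 of Ref. [3] extends to flats of higher codimension.

**Proposition 2.1** *Let $X_n\to X$ be $d$-flats, $1\le d\le k-1$.*

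(i) *If some elementary family at $X$ contains $X_n$ for infinitely many $n$, then $\Lambda(X_n)=X$.*

(ii) *Otherwise, after passing to a subsequence, $\Lambda(X_n)$ is thin in $X$.*

*Proof* Write $X_n=X_{A_n}$ with $A_n\to0$. Clearly $\Lambda(X_n)\subseteq X$. For (i), take the line through $(y,0)$ with direction $(0,\nu)$ in the case of a hyperplane family, and the line containing the points (3) in the case of a pencil.

For (ii), we may assume that $A_n\ne0$ and $A_n/\|A_n\|\to B\neq0$. By Lemma 2.4, we may also assume that a polynomial of degree at most 2 which vanishes at infinitely many $A_n$ vanishes at all of them.

*Step 1: A linear system for the transversals.* Let $(y,0)\in\Lambda(X_n)$, put $u=\hat y$, and assume that $Bu\ne0$. There are $w\in\mathbb R^{d+1}$, $\nu\in\mathbb R^m$ and $\tau_j\to0$ with
$$A_{n_j}(u+\tau_jw)=\tau_j\nu.$$
Division by $\|A_{n_j}\|$ shows that $\nu$ is a nonzero multiple of $Bu$. After rescaling $(w,\nu)$, we have $\nu=Bu$ and $A_{n_j}u=\tau_j(Bu-A_{n_j}w)$. Consequently,

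$$A_nu\wedge A_nw=A_nu\wedge Bu\tag{4}$$

for infinitely many $n$, and hence for all $n$.

Regard (4), for all $n$ together, as a linear system in $w$ with parameter $u\in\mathbb R^{d+1}$. Let $r$ and $r'$ be the maximal ranks, over all $u$, of its coefficient matrix and its augmented matrix.

If $r'>r$, some minor of order $r'$ of the augmented matrix is a nonzero homogeneous polynomial in $u$. It vanishes whenever (4) is solvable. Its product with a nonzero component of $u\mapsto Bu$ vanishes at $\hat y$ for every $(y,0)\in\Lambda(X_n)$. By homogeneity, this product is not identically zero in $y$, so $\Lambda(X_n)$ is thin. It remains to show that $r'=r$ is impossible.

*Step 2: Differentiation.* If $r'=r$, Cramer's rule gives a rational solution $w(u)$ of (4) on a dense open set. Fix $\bar u$ in this set with $B\bar u\ne0$. For large $n$ and $u$ near $\bar u$, we have $A_nu\neq0$, and (4) becomes

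$$Bu=A_n\bigl(w(u)+s_n(u)u\bigr),\qquad s_n(u)=\frac{\langle A_nu,\,Bu-A_nw(u)\rangle}{\|A_nu\|^2}.\tag{5}$$

The formula for $s_n$ shows that $\|A_n\|s_n\to1$ in $C^1$ near $\bar u$. Put
$$t_n=1/s_n(\bar u),\qquad\beta_n=s_n'(\bar u),\qquad C_o=w'(\bar u),\qquad Q=w''(\bar u).$$
Here $\beta_n$ is a linear form and $Q$ is a symmetric bilinear map. We have $t_n\ne0$, $t_n\to0$ and $t_n\beta_n\to0$. Differentiating (5) once and twice at $\bar u$ gives

$$A_nM_n=t_nB,\qquad M_n:=I+t_n(C_o+\bar u\beta_n)\to I,\tag{6}$$

$$Q(\xi,\xi)+2\beta_n(\xi)\xi\in\ker A_n+\mathbb R\bar u,\qquad\forall\xi\in\mathbb R^{d+1}.\tag{7}$$

By (6), $A_n$ has the same range as $B$ for large $n$. If $B$ had rank one, these $X_n$ would lie in a hyperplane family. Hence $Z=\ker B$ has codimension at least 2. Also,

$$\ker A_n=M_nZ\subseteq(I+t_nC_o)Z+\mathbb R\bar u.\tag{8}$$

*Step 3: The forms $\beta_n$ are eventually constant.* Take a basis $\{z_i\}$ of $Z$, and complete $\{z_i\}\cup\{\bar u\}$ to a basis of $\mathbb R^{d+1}$ by vectors $e_1,\dots,e_p$. Note that $p\ge1$. For all but finitely many $t\in\mathbb C$, the vectors $(I+tC_o)z_i$, $\bar u$, $e_1,\dots,e_p$ form a basis of $\mathbb C^{d+1}$. Let $\psi_t$ be the coordinate functional of $e_1$ in this basis. It depends rationally on $t$, and $\psi_t(e_1)=1$. By (7) and (8),
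$$\psi_{t_n}(Q(\xi,\xi))+2\beta_n(\xi)\psi_{t_n}(\xi)=0$$
for large $n$. Polarizing and taking one argument equal to $e_1$, we get $\beta_n=\gamma_{t_n}$, where
$$\gamma_t(\xi)=-\psi_t(Q(\xi,e_1))+\tfrac12\psi_t(Q(e_1,e_1))\psi_t(\xi).$$
Thus the identity of quadratic forms

$$2\gamma_t(\xi)\psi_t(\xi)=-\psi_t(Q(\xi,\xi))\tag{9}$$

holds for infinitely many $t$. Its coefficients are rational in $t$, so it holds for all but finitely many $t\in\mathbb C$.

The product of two nonzero complex linear forms is nonzero. By compactness, there is $\kappa>0$ with $\|\gamma\psi\|\ge\kappa\|\gamma\|\|\psi\|$ for all linear forms $\gamma,\psi$. The right side of (9) has norm at most a constant times $\|\psi_t\|$, and $\psi_t\ne0$. Hence the rational map $t\mapsto\gamma_t$ is bounded on the complement of a finite subset of $\mathbb C$, so it is a constant $\beta$.

For large $n$, (6) is now (2) with $C=C_o+\bar u\beta$. These $X_n$ lie in one pencil, a contradiction. □

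**Proposition 2.2** *Let $x_o$ be a fixed point of $S$ near which $\dim S(x)=d$, with $1\le d\le k-1$. Then $S$ has the line property at $x_o$ if and only if the flats $\operatorname{aff}S(x)$, for $x$ in some neighborhood of $x_o$, lie in finitely many elementary families at $\operatorname{aff}S(x_o)$.*

*Proof* Suppose that finitely many families suffice, and let $x_n\to x_o$. Lemma 2.2 and Proposition 2.1(i) give $\operatorname{ri}S(x_o)\subseteq\Lambda(S(x_n))$. Thus the set $D$ in (1) contains $\operatorname{ri}S(x_o)$.

Otherwise, Lemma 2.3 and Proposition 2.1(ii) give a sequence $x_n\to x_o$ and a nonzero polynomial $P$ on $\operatorname{aff}S(x_o)$ that vanishes on $\Lambda(S(x_n))$. For $y\in D$, the polynomial $\tau\mapsto P(x_o+\tau(y-x_o))$ has infinitely many zeros, so $P(y)=0$. Thus $D$ is not dense. □

## 3 Case of a Unique Solution

The following theorem describes the assumptions on affine hulls that can replace the dimension bound of Theorem A.

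**Theorem 3.1** *Let $1\le d\le k-1$, and let $\mathcal A$ be a locally path-connected family of $d$-flats in $\mathbb R^k$. The following statements are equivalent:*

(i) *for every $K$, every constraint map with $\operatorname{aff}S(x)\in\mathcal A$ for all $x\in K$, and all admissible data,* (MQVLI) *is L-well-posed whenever it has a unique solution;*

(ii) *the same holds for* (QVI) *with $F$ single-valued, bounded, pseudomonotone and $C^\infty$ on every segment;*

(iii) *every $X\in\mathcal A$ has a neighborhood in $\mathcal A$ that is covered by finitely many hyperplane families and pencils at $X$.*

The counterexamples, here and in Sect. 4, come from the next lemma.

**Lemma 3.1** *Let $H_n\to H$ be nonempty compact convex sets, with $X=\operatorname{aff}H$ of positive dimension. Let $U$ be relatively open in $X$, and assume that $U\cap\Lambda(H_n+\delta_n\mathbb B)$ is thin in $X$ for some $\delta_n>0$. After passing to a subsequence, there is a nonzero polynomial $P$ on $X$ with the following property.*

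*For every convex $g:\mathbb R^k\to\mathbb R$ such that*

$$\{y\in X:g(y)<0\}\subseteq\{y\in U:P(y)\ne0\},\tag{10}$$

*there are $\varepsilon_n\to0$ and a function $\lambda:\mathbb R^k\to(0,1]$, of class $C^\infty$ on every line, for which $F=\lambda\,\partial g$ satisfies*

$$\langle v,x-y\rangle\le|g(x)|+\varepsilon_n,\qquad\forall x\in\mathbb R^k,\ y\in H_n,\ v\in F(y).\tag{11}$$

*Proof* Take $P\ne0$ vanishing on $U\cap\Lambda(H_n+\delta_n\mathbb B)$. By Blaschke's selection theorem, we may assume that the sets $H_n\cap X$ converge to a compact convex set $H'$, or that they are all empty, in which case we put $H'=\emptyset$.

If $H'$ lies in a hyperplane of $X$, multiply $P$ by an affine function defining that hyperplane. If it does not, Lemma 2.2 applied to $H_n\cap X$ gives $\operatorname{ri}H'\subseteq\Lambda(H_n)$, so $P$ already vanishes on $U\cap H'$. In either case, (10) implies

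$$g\ge0\quad\text{on }H'\cup\bigl(X\cap\Lambda(H_n+\delta_n\mathbb B)\bigr).\tag{12}$$

Choose positive $h_n\to0$ with $H_n\subseteq H+h_n\mathbb B$. By (12), there are $\sigma_n\to0$ such that $\sigma_n\ge\sqrt{h_n}$ and $g>-\sigma_n$ on $H_n\cap X$. The compact, possibly empty, set
$$G_n=\{y\in H_n:g(y)\le-\sigma_n\}$$
misses $X$. Choose $0<\rho_n\le\min\{\delta_n,h_n\}$ so that $W_n=G_n+\rho_n\mathbb B$ also misses $X$.

We claim that $\Lambda(W_n)=\emptyset$. Suppose that $y_j\in\ell\cap W_{n_j}$ and $y_j\to y$. Then $y\in H\cap\Lambda(H_n+\delta_n\mathbb B)$, so $g(y)\ge0$. The line $\ell$ meets $X$ at $y$ and is not contained in $X$. Hence, for a constant $\kappa$,
$$\|y_j-y\|=\kappa\operatorname{dist}(y_j,X)\le2\kappa h_{n_j}.$$
Thus $G_{n_j}$ has a point within $(2\kappa+1)h_{n_j}$ of $y$. Since $g$ is locally Lipschitz, we get $\sqrt{h_{n_j}}\le\sigma_{n_j}=O(h_{n_j})$, which is impossible.

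Take $C^\infty$ functions $\lambda_n:\mathbb R^k\to[1/n,1]$ equal to $1/n$ on $G_n$ and to 1 outside $W_n$. Put $\lambda=\prod_n\lambda_n$. By the claim, this product is locally finite on every line. It is therefore positive and $C^\infty$ on every line, and $\lambda\le1/n$ on $G_n$. For $y\in H_n$ and $v\in\lambda(y)\partial g(y)$, considering the cases $y\in G_n$ and $y\notin G_n$ gives
$$\langle v,x-y\rangle\le\lambda(y)\bigl(g(x)-g(y)\bigr)\le|g(x)|+\sigma_n+\frac1n\max_{H_n}|g|.$$
This proves (11). □

**Remark 3.1** On any $K$, the map $F=\lambda\,\partial g$ is bounded and upper hemicontinuous, with nonempty compact convex values. Since $\lambda>0$ and $\partial g$ is monotone, $F$ is pseudomonotone. Positivity of $\lambda$ also shows that $x$ solves (QVI) exactly when $x\in\operatorname{argmin}_{S(x)}g$.

*Proof of Theorem 3.1* Assume (iii). By Lemma 2.2, the map $x\mapsto\operatorname{aff}S(x)$ is continuous. Proposition 2.2 then gives the line property at every fixed point, and Lemma 2.1 gives (i). Clearly (i) implies (ii).

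Suppose that (iii) fails at $X$, and use orthonormal coordinates $(y,z)$ with $X=\{z=0\}$. Apply Lemma 2.3, Proposition 2.1(ii) and Lemma 2.5 in turn, noting that the flats $X_A$ are the fibres of a semialgebraic set. We obtain $X_n\to X$ in $\mathcal A$ and $\delta_n>0$ such that $\Lambda(X_n+\delta_n\mathbb B)$ is thin in $X$. Put
$$K=\{(y,z):\|y\|\le1,\ \|z\|\le1\},\qquad H=K\cap X,\qquad H_n=K\cap X_n.$$
After finitely many terms are discarded, the sets $H_n$ are nonempty and converge to $H$.

Lemma 3.1, with $U=X$, provides a subsequence and a polynomial $P$. Choose a closed ball of $X$, with center $p$ and radius $r>0$, inside $H\cap\{P\ne0\}$. The function $g(x)=\|x-p\|^2-r^2$ satisfies (10). Let $F=\lambda\nabla g$ be the map given by the lemma. It has the properties listed in (ii).

We now define $S$. Choose decreasing path-connected neighborhoods $\mathcal N_n$ of $X$ in $\mathcal A$ whose members $X_A$ satisfy $\|A\|\le1/(2n+2)$ in the operator norm. Passing to a further subsequence, which preserves (11), assume that $X_n\in\mathcal N_n$. Join $X_{n+1}$ to $X_n$ by a path in $\mathcal N_n$ parametrized by $[1/(n+1),1/n]$. With $A(0)=0$, this gives a continuous map $\theta\mapsto A(\theta)$ on $[0,1]$ such that
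$$X_{A(\theta)}\in\mathcal A,\qquad X_{A(1/n)}=X_n,\qquad\|A(\theta)\|\le\theta/2.$$
Set
$$S(y,z)=\{(\xi,A(\|z\|)\hat\xi):\xi\in\mathbb R^d,\ \|\xi\|\le1\}.$$
Since $\|A(\|z\|)\hat\xi\|\le\|z\|/\sqrt2$, this is a constraint map on $K$ whose set of fixed points is $H$. At each fixed point its value is $H$. By Remark 3.1, $p$ is the only solution of (QVI).

Finally, take $(y_o,0)\in H$ with $g(y_o,0)=0$ and a unit vector $e\in\mathbb R^m$. The points $x_n=(y_o,e/n)$ satisfy $S(x_n)=H_n$, $\operatorname{dist}(x_n,H_n)\to0$ and $g(x_n)\to0$. By (11), they form an L-approximating sequence. Its limit is not $p$, so (ii) fails. □

For $d=k-1$, condition (iii) always holds, because all hyperplanes near $X$ belong to one hyperplane family. For smaller $d$, there is an explicit counterexample.

**Example 3.1** Let $1\le d\le k-2$, $K=[0,1]^d\times[0,1]^m$ and $S(y,z)=[0,1]^d\times\{z/2\}$. With $\mathbf 1=(1,\dots,1)\in\mathbb R^d$, put
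$$F(y,z)=\lambda(z)(\mathbf 1,0),\qquad\lambda(z)=1+\|z\|^2-\frac{2z_1^2z_2}{z_1^4+z_2^2}.$$
The fraction, taken to be 0 when $z_1=z_2=0$, is the Genocchi–Peano function. It is continuous on every line, and $\lambda>0$. Hence $F$ is hemicontinuous and pseudomonotone, and the origin is the only solution of (QVI).

For $x_n=(\mathbf 1,2/n,2/n^2,0,\dots,0)$, $n\ge2$, we have $\lambda=n^{-2}+n^{-4}$ on $S(x_n)$. Thus $\{x_n\}_n$ is L-approximating and converges to $(\mathbf 1,0)$. The bound $k-1$ in Theorem A is therefore sharp for every $k\ge3$.

**Example 3.2** (a) The $d$-flats $\{(y,t,ty):y\in\mathbb R^d\}$, $t\in\mathbb R$, together span $\mathbb R^{2d+1}$. They correspond to the matrices $A=tI$. After an affine change of coordinates, they form the pencil $B=I$, $C=0$ at any prescribed member. Thus Theorem A holds for this family, although its members have codimension $d+1$. For $d=1$, the family is a ruling of a hyperbolic paraboloid.

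(b) The lines $\{(y,t,y\tan t):y\in\mathbb R\}$, $|t|<1$, rule a helicoid. For $t\neq0$, their matrices $A=\operatorname{diag}(t,\tan t)$ are invertible and so belong to no hyperplane family. By (2), the inverses of the small invertible matrices of a pencil lie on an affine line. Now $A^{-1}=\operatorname{diag}(1/t,\cot t)$, and the functions $1$, $1/t$, $\cot t$ are linearly independent and meromorphic at 0. Hence no pencil contains these lines for a sequence of nonzero $t\to0$, and Theorem A fails for this family.

## 4 L-Well-Posedness in the Generalized Sense

In Theorem 3.1, the constraint map was part of the counterexample. We now fix $K$ and $S$ and let only the data vary. The dimension of the values is allowed to jump if they belong to a semialgebraic family. This covers values defined by a fixed number of polynomial inequalities of bounded degree, however the coefficients depend on $x$.

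**Theorem 4.1** *Let $S$ be a constraint map on $K$. Assume that every fixed point has a neighborhood in $K$ on which at least one of the following conditions holds:*

(a) *$\dim S(x)$ is constant;*

(b) *all the sets $S(x)$ are fibres of one semialgebraic set.*

*Then the following statements are equivalent:*

(i) *for all admissible data,* (MQVLI) *is L-well-posed in the generalized sense whenever it has a solution;*

(ii) *the same holds for* (QVI) *with admissible data in which $F$ is bounded and pseudomonotone;*

(iii) *$S$ has the line property at every fixed point.*

*Proof* Lemma 2.1 shows that (iii) implies (i), and (i) clearly implies (ii).

Suppose that the line property fails at a fixed point $x_o$. Put $H=S(x_o)$, $X=\operatorname{aff}H$ and $d=\dim H\ge1$. Take $x_n\to x_o$ such that the set $D$ in (1) misses a relatively open ball $O\subseteq\operatorname{ri}H$, and write $H_n=S(x_n)$. The sets
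$$O_j=\{y\in O:x_o+\tau(y-x_o)\notin\Lambda(H_n)\text{ for all }\tau\in(0,1/j)\},\qquad j\ge1,$$
cover $O$. By Baire's theorem, some $O_j$ is dense in a ball $O'\subseteq O$. Hence the complement of $\Lambda(H_n)$ is dense in
$$\{x_o+\tau(y-x_o):y\in O',\ 0<\tau<1/j\}.$$
This subset of $\operatorname{ri}H$ contains the relative interior $U$ of a $d$-simplex with vertex $x_o$.

Put $G_n=\operatorname{aff}H_n$ in case (a), and $G_n=H_n$ in case (b). For large $n$, these are closed fibres of one semialgebraic set. We also have $U\cap\Lambda(G_n)=U\cap\Lambda(H_n)$, by Lemma 2.2 in case (a). Lemma 2.5 gives a subsequence and $\delta_n>0$ for which $U\cap\Lambda(G_n+\delta_n\mathbb B)$ is semialgebraic with empty interior in $X$. This set is thin, and so is its subset $U\cap\Lambda(H_n+\delta_n\mathbb B)$. Pass to the subsequence and the polynomial $P$ of Lemma 3.1.

Choose $\xi_o\in U-x_o$ at which the lowest nonzero homogeneous part of $\xi\mapsto P(x_o+\xi)$ does not vanish. For all $\xi\in X-x_o$ near $\xi_o$ and all sufficiently small $\tau>0$, uniformly in $\xi$, the point $x_o+\tau\xi$ lies in $U\cap\{P\ne0\}$. Hence there is a $d$-simplex $\Delta$ with vertex $x_o$ and $\operatorname{ri}\Delta\subseteq U\cap\{P\ne0\}$.

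Extend the barycentric coordinates of $\Delta$ to affine functions $b_0,\dots,b_d$ on $\mathbb R^k$, and put $g=\max_i(-b_i)$. Then $g(x_o)=0$ and $X\cap\{g<0\}=\operatorname{ri}\Delta$, so (10) holds. Let $F=\lambda\,\partial g$ be given by Lemma 3.1.

The map $x\mapsto\operatorname{argmin}_{S(x)}g$ is upper semicontinuous with nonempty compact convex values. By Kakutani's theorem and Remark 3.1, (QVI) has a solution. By (11), the sequence $\{x_n\}_n$ is L-approximating. Its limit $x_o$ does not minimize $g$ over $S(x_o)$, so it is not a solution. Thus (ii) fails. □

When the dimension is locally constant, Proposition 2.2 makes condition (iii) explicit. We apply it to two common kinds of constraints.

**Corollary 4.1** *Let $S(x)=H+s(x)$ be a constraint map, where $s$ is continuous and $1\le\dim H\le k-1$. Let $\pi$ be the orthogonal projection onto the normal space of $\operatorname{aff}H$. Then statement* (i) *of Theorem 4.1 holds if and only if, near each fixed point $x_o$, the vectors $\pi(s(x)-s(x_o))$ lie on finitely many lines through the origin.*

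*Proof* In orthonormal coordinates adapted to $\operatorname{aff}S(x_o)$, the matrix of $\operatorname{aff}S(x)$ is given by $A(x)\hat y=\pi(s(x)-s(x_o))$. Each line through the origin gives a hyperplane family. Conversely, the small nonzero matrices of finitely many elementary families have only finitely many ranges. Apply Proposition 2.2 and Theorem 4.1. □

Next, consider $m=k-d$ independent linear equations whose coefficients depend affinely on a scalar $\theta(x)$, normalized so that $\theta(x_o)=0$. In suitable coordinates, they take the form

$$z=\theta(x)(N_1\hat y+N_2z),\tag{13}$$

where $N_1$ is $m\times(d+1)$ and $N_2$ is $m\times m$.

**Corollary 4.2** *Let $1\le d\le k-1$, and let $\operatorname{aff}S(x)$ be given by* (13) *near a fixed point $x_o$. Assume that $\theta$ is continuous, $\theta(x_o)=0$, and $\theta$ vanishes identically on no neighborhood of $x_o$. Then $S$ has the line property at $x_o$ if and only if*

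$$N_2(\operatorname{range}N_1)\subseteq\operatorname{range}N_1.\tag{14}$$

*For Lebesgue-almost all $(N_1,N_2)$, this condition holds if $d\ge(k-1)/2$ and fails if $d<(k-1)/2$.*

*Proof* We may assume that $N_1\ne0$. For small $\theta$, the flat (13) has the matrix $A_\theta=\theta(I-\theta N_2)^{-1}N_1$. If (14) holds, write $N_2N_1=-N_1C$. Then $N_1(I+\theta C)=(I-\theta N_2)N_1$, so $A_\theta(I+\theta C)=\theta N_1$. The flats lie in a pencil, and Proposition 2.2 gives the line property.

Conversely, assume the line property. By Proposition 2.2, there are distinct small nonzero $\theta,\theta'$ for which $A_\theta$ and $A_{\theta'}$ have the same range $R$. Then
$$(I-\theta N_2)R=(I-\theta'N_2)R=\operatorname{range}N_1.$$
It follows that both $R$ and $N_2R$ are contained in $\operatorname{range}N_1$. Comparing dimensions gives $R=\operatorname{range}N_1$, and hence (14).

If $d+1\ge m$, almost every $N_1$ is onto, and (14) holds. If $d+1<m$, the range of any $N_1\ne0$ is a nonzero proper subspace, so (14) confines $N_2$ to a proper linear subspace. Finally, $d+1\ge m$ means that $d\ge(k-1)/2$. □

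**Remark 4.1** (a) The implications (iii)⇒(i) in Theorems 3.1 and 4.1 use neither local path-connectedness nor conditions (a) and (b). Without those assumptions, we make no claim of necessity.

(b) If $F$ is $\eta$-monotone, every approximating sequence in the sense of Ref. [3] is L-approximating. By Lemma 2.1, the line property at all fixed points can therefore also replace the dimension bound in Corollary 3.1 of Ref. [3], which concerns ordinary well-posedness. Our counterexamples are only shown to be pseudomonotone, so they do not establish necessity within the monotone class.
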